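# Sharp Confidence Thresholds for Spherical Brownian Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence-gated refinement freezes a token once its posterior probability exceeds $1-\varepsilon$ and re-noises the other positions. We ask how small $\varepsilon$ must be for this sampler to preserve the data distribution when the posterior is exact. On the ancestral Heat bridge, the gate costs at most $L\varepsilon+o(1)$ in total variation for sequences of length $L$. With fresh re-noising, the threshold must tighten polynomially with the budget $B$. For $\varepsilon=B^{-\gamma}$, full-support data and high dimension, we determine the critical exponent of every codebook. It always lies in $(4,8]$. Below it, we find the exact limit law for equidistant codebooks. The transition is discontinuous, and the limit can put almost all its mass on an arbitrarily unlikely sequence. For other codebooks, the output can collapse to one repeated token, chosen by geometry alone. With hard constraints, the worst-case exponent for equidistant codebooks is exactly $4L+4\sqrt L$. Padded sequences attain it, and a loose gate turns a uniform length distribution into a binomial one.

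## 1 Introduction

Diffusion language models can revise a token many times, so a sampler must decide when revision ends. A common rule is to freeze a token when the model is confident about it. In Spherical Brownian Diffusion (SBD), Miele and Bogunovic [1] combine this rule with fresh spherical Brownian noise at every step. It is their best Sudoku sampler, with tuned thresholds such as $0.999995$. On GSM8K, however, permanent freezing solves none of 1,319 problems. They suggest premature commitment to padding as a possible cause.

Such failures are easy to blame on calibration. If the posterior were exact, one might expect each commitment to cost at most $\varepsilon$. But a sampler that re-noises its own guess gets a new chance to cross the threshold at every call. We therefore ask: **with an exact posterior, which thresholds preserve the data distribution, and what does the sampler produce otherwise?**

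SBD suits this question because it has two updates that use the same denoiser. The ancestral bridge keeps the noisy state, and memoryless refinement discards it. We apply the same gate to both.

**Results.** On the bridge, any $\varepsilon\to0$ suffices. Without memory, two rare events compete: a token changes, or a gate fires. Comparing their exponents gives the critical threshold. Computing their prefactors gives the output law beyond it. The full-support results hold at every temperature $T\in[0,1]$, so posterior sampling suffers the same bias as argmax selection.

**Contributions.**

1. We determine the **critical exponent of every codebook** for full-support data (Section 4.2).
2. We derive the **limit law below that exponent** for equidistant codebooks, and prove collapse for codebooks with a uniquely most exposed token (Section 4.3).
3. We show that hard constraints can force an exponent **linear in the sequence length**, with matching upper and lower bounds (Section 4.4).

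## 2 Background

**Notation.** The vocabulary $\mathcal V$ has $V\ge2$ tokens with distinct unit codewords $e_v\in\mathbb R^d$. We identify a sequence $x\in\mathcal V^L$ with the concatenation of its codewords. Put

$$\delta_v=\min_{u\ne v}|e_v-e_u|,\qquad \delta=\min_v\delta_v,\qquad R=\max_{u,v}|e_u-e_v|/\delta .$$

A codebook is *equidistant* if $R=1$, as for a regular simplex or one-hot vectors. The data law is $p$, and $x^{\ell\to u}$ is $x$ with token $u$ at position $\ell$.

### 2.1 Heat kernel and posterior

Let $K_r(z\mid e)$ be the heat kernel with generator $\Delta_{\mathbb S^{d-1}}/(d-1)$, taken as a density relative to the uniform law. Let $F$ be the set of frozen positions. Let $\Omega$ be the set of sequences in $\operatorname{supp}p$ that agree with the frozen tokens. Frozen tokens act as a prompt, so the exact posterior is

$$q(x)\propto p(x)\,\mathbf 1\{x\in\Omega\}\,K_x,\qquad K_x=\prod_{\ell\notin F}K_r(z^\ell\mid e_{x^\ell}). \tag{1}$$

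The sampler sees only its marginals $q^\ell$.

### 2.2 Refinement, gates and bridges

*Memoryless gated refinement* starts from any sequence $X$, with $F=\varnothing$. At each radius $r_1>\dots>r_B$ it performs three operations.

1. **Noise.** Draw $z^\ell\sim K_{r_j}(\cdot\mid e_{X^\ell})$ independently for $\ell\notin F$, and evaluate $q$.
2. **Gate.** Wherever $q^\ell(v)>1-\varepsilon$, set $X^\ell=v$ and freeze $\ell$ permanently.
3. **Select.** At the remaining positions, draw $X^\ell$ independently with probabilities proportional to $q^\ell(\cdot)^{1/T}$.

Here $T\in[0,1]$. The case $T=0$, with a fixed order for ties, is gated q-argmax [1]. Write $\mu_B$ for the law of the final $X$.

The *gated bridge* uses $T=1$ and starts from uniform $z$. At later steps it replaces the first operation by a draw from the ancestral bridge of [1], whose density is

$$b_v(z)=\frac{K_{r_j}(z\mid e_v)\,K_{r_{j-1}-r_j}(z^\ell_{\rm old}\mid z)}{K_{r_{j-1}}(z^\ell_{\rm old}\mid e_v)},\qquad v=X^\ell. \tag{2}$$

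## 3 Gated refinement at large budgets

### 3.1 Scaling

We fix $L$, $p$, $T$ and the Gram matrix of the codebook, and let $B\to\infty$ with

$$n=\log B,\qquad \varepsilon=B^{-\gamma}\quad(\gamma>0),\qquad n^3\le d\le B^{1/3}.$$

The grid is uniform in $\log r$, from $r_1=\log d$ to a fixed $r_B=r_{\min}>0$. We measure progress by

$$s=de^{-2r},\qquad t=s/n.$$

Thus $t$ increases from $o(1)$ to a value tending to infinity. On compact subsets of $(0,\infty)$, its grid spacing is $B^{-1+o(1)}$.

### 3.2 Two competing rare events

Appendix B shows that, in the span of the codebook, a noisy copy of $v$ behaves like $e_v+w$ with $w\sim N(0,I/s)$. Its log-likelihood ratio against $u$ is $s\,h_{vu}(w)+o(1)$, where

$$h_{vu}(w)=\tfrac12|e_v-e_u|^2+\langle w,e_v-e_u\rangle,\qquad m_v(w)=\min_{u\ne v}h_{vu}(w).$$

Over $B$ attempts, displacements up to $|w|^2=2/t$ occur. Changing $v$ takes $|w|\ge\delta_v/2$, so revision of $v$ ends at $t=8/\delta_v^2$. The largest log-odds in favor of $v$, in units of $n$, is

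$$\Gamma_v(t)=t\max_{|w|^2\le 2/t}m_v(w).$$

Substituting $w=\xi/\sqrt t$ shows that $\Gamma_v$ increases strictly and continuously from $0$ to $\infty$. The gate for $v$ *opens* at $t_v=\Gamma_v^{-1}(\gamma)$. Every gate opens after revision of its token has ended exactly when $\gamma$ exceeds

$$\boxed{\ \gamma_\star=\max_v\ \frac{8}{\delta_v^2}\,\max_{|w|\le\delta_v/2}m_v(w).\ } \tag{3}$$

For $|w|\le\delta_v/2$, a nearest neighbor gives $m_v(w)\le\delta_v^2$. Taking $w=\delta_ve_v/2$ gives a lower bound. Together,

$$4+2\max_v\delta_v\ \le\ \gamma_\star\ \le\ 8 .$$

## 4 Which thresholds preserve the data distribution?

Proofs of the four propositions are in Appendix C.

### 4.1 With memory, any vanishing tolerance suffices

The bridge is our control. It satisfies the bound that Bayesian optional stopping suggests.

**Proposition 1 (Gating on the bridge).** *For every codebook and every $p$, the output law of the gated bridge is within $L\varepsilon+o(1)$ of $p$ in total variation. The $o(1)$ is uniform over $0<\varepsilon<1/(2L)$.*

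### 4.2 Without memory, the codebook sets a critical exponent

**Proposition 2 (Critical exponent).** *Fix any codebook, any $L$ and any $T\in[0,1]$.*

*(a) If $\gamma>\gamma_\star$, then $\mu_B\to p$ for every full-support $p$.*

*(b) For all but finitely many $\gamma<\gamma_\star$, there is a full-support $p$ for which $\mu_B\not\to p$.*

In particular, a threshold of $1-B^{-4}$ is below the critical level for every codebook. At $T=1$, the samplers in Propositions 1 and 2 differ only in how they renew the noisy state.

### 4.3 Below the critical exponent, the law jumps

For full-support $p$, let $g_\ell(x)=\prod_{u\in\mathcal V}p(x^{\ell\to u})^{1/V}$. Define a law $\Pi_\beta$ by freezing positions one at a time. At each stage, choose an unfrozen position $\ell$ and its token $v$ with probability proportional to

$$W_\beta(\ell,v)=\sum_{x\in\Omega:\ x^\ell=v}p(x)\left(\frac{p(x)}{g_\ell(x)}\right)^{\beta-1}, \tag{4}$$

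and update $\Omega$. At $\beta=1$, this samples $p$ exactly in a random order.

**Proposition 3 (Limit laws).** *Let $p$ have full support and let $T\in[0,1]$.*

*(a) An equidistant codebook has $\gamma_\star=4+\sqrt{8V/(V-1)}$. For every $\gamma<\gamma_\star$, we have $\mu_B\to\Pi_\beta$, where $\beta>1$ solves*

$$\frac{(\beta-1)^2}{\beta}=\frac{2V}{(V-1)\gamma}. \tag{5}$$

*(b) For a general codebook, let $\rho_u=\operatorname{dist}(e_u,\operatorname{conv}\{e_{u'}:u'\ne u\})$. Suppose that one token $v$ uniquely maximizes $\rho_u$. Then there is $\gamma_0>0$, depending only on the codebook, such that $\mu_B(v,\dots,v)\to1$ whenever $\gamma<\gamma_0$.*

**Independent tokens are tempered.** If $p$ is a product law, then $\Pi_\beta\propto p^\beta$. As $\gamma$ falls through $\gamma_\star$, the inverse temperature jumps from $1$ to $\gamma_\star/4$. For binary tokens, it jumps from $1$ to $2$ at $\varepsilon=B^{-8}$.

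**Dependent tokens can be reversed.** Equation (4) rewards certainty within a context, even when that context is rare. Take $V=2$ and $L=3$. Give sequences with zero, one, two and three ones the weights $1,a^2,a^5,a$.

For any $\gamma<8$, we have $\lambda=(\beta-1)/2>1/2$. Up to normalization, the sequence $111$ contributes $a^{1-4\lambda}$ to freezing a one. Each contribution to freezing a zero is $a^{-2\lambda}$, $a^{2-3\lambda}$ or $a^{5+4\lambda}$. All are of smaller order as $a\to0$, and this remains true after some ones have been frozen. Hence

$$p(000)\to1,\qquad\text{but}\qquad \Pi_\beta(111)\to1 .$$

The worst-case limiting total variation error thus jumps from $0$ to $1$ at $\gamma=8$.

### 4.4 Hard constraints make the exponent grow with length

When some sequences are impossible, evidence from many positions can support a single gate. The simplest example is padding. Let $x_i$ consist of $i$ copies of a content token followed by $L-i$ copies of PAD. The *padded law* is uniform on $\{x_0,\dots,x_L\}$.

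**Proposition 4 (Arbitrary supports).**

*(a) For any codebook, any $p$ and any $T\in[0,1]$, suppose that $\gamma>4R^2L+4R\sqrt L$. Then the gated and ungated memoryless samplers can be coupled to have the same output with probability $1-o(1)$.*

*(b) Take $V=2$, $T=0$ and the padded law. Suppose that $\gamma\ne4i+4\sqrt i$ for $1\le i\le L$, and let $k$ count the $i$ in this range with $4i+4\sqrt i<\gamma$. The output length converges in law to the independent sum*

$$\operatorname{Binomial}(L-k,\tfrac12)+\operatorname{Uniform}\{0,\dots,k\}. \tag{6}$$

For $k=L$, the limit is uniform, so by (a) the ungated sampler is also correct on this example. For $k<L$ and $L\ge2$, length zero has probability $2^{k-L}/(k+1)<1/(L+1)$. The exponent $4L+4\sqrt L$ in (a) is therefore sharp for $R=1$.

For $\gamma<8$, the limiting length is exactly binomial. If $L\to\infty$ with $\gamma=o(L)$, then (6) concentrates within $o(L)$ of $L/2$, and its distance from the uniform law tends to one.

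> **Takeaway.** An exact posterior does not make a confidence gate safe. On the bridge, $L\varepsilon\to0$ is enough. With fresh noise, $\varepsilon$ must be polynomially small in the budget. With padding, the degree of that polynomial grows linearly in $L$.

## 5 Related Work

The samplers are those of Miele and Bogunovic [1], whose study of gating is empirical. We use their complex-Gaussian representation of the heat kernel and their choice of gradient estimates. Agarwal et al. [2] introduced a related commit-and-re-noise loop for flow maps, and relate confidence to endpoint error within one evaluation. Azangulov and Zhang [3] analyze factorized ancestral bridges without a gate.

The closest results on commitment bias concern masked diffusion. Hayakawa et al. [4] identify an implicit temperature in the MaskGIT sampler. Che et al. [5] express the bias through a ratio of commitment rates and show, for fixed contexts, that it favors the more probable token. Kohut et al. [6] give a position-wise stability analysis. Our proof also compares commitment rates. Here the rates come from rare noise events and the context keeps changing. This produces the budget threshold, the reversal and the geometric collapse, which to our knowledge are new.

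Several ingredients are classical. Section 4.1 rests on Bayesian optional stopping [7], and the failure without memory resembles repeated significance testing [8]. Competing exponential time scales are standard in simulated annealing [9]. The square-root rates in Lemma 3 have the locally balanced form of [10]. Convex-hull geometry is also known to limit token probabilities in softmax models [11].

## 6 Conclusion

We determined how a confidence threshold interacts with fresh Heat noise under an exact posterior. (i) Retaining the noisy state makes any vanishing tolerance safe. (ii) Discarding it creates a critical exponent between $4$ and $8$ for full-support data. (iii) Below that exponent, the gate can temper, reverse or ignore the data law. (iv) Padding raises the exponent to $4L+4\sqrt L$. A threshold should therefore be chosen together with the budget, the codebook and the re-noising rule.

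## Appendix A: Limitations

The results are asymptotic, with fixed vocabulary and length and growing dimension. We do not give convergence rates. The threshold $0.999995$ at $B=180$ in [1] corresponds to $\gamma\approx2.35$, but this number is only a point of comparison.

We measure distributional error under an exact posterior. The results do not predict the accuracy of a learned model. Proposition 4 proves a mechanism for premature commitment without showing that it caused the GSM8K failure. We do not treat the boundary values of $\gamma$, the finitely many exceptions in Proposition 2(b), or restarts that retain part of the state.

## Appendix B: Reduction to token changes and gates

We write *w.h.p.* for probability $1-o(1)$. Constants may depend on the fixed parameters. Unless stated otherwise, estimates are uniform over the past and over $t$ in compact subsets of $(0,\infty)$. Freezing a position that is constant on $\Omega$ does not change the posterior, so we do not count it as a gate.

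### B.1 From Heat to Gaussian noise

Let $E$ be the span of the codebook, and let $U$ be the projection of $\sqrt d\,z$ onto $E$.

**Lemma 1 (Gaussian window).** *Fix $\bar t,A>0$. There is $C$ such that the following holds uniformly over grid points with $t\le\bar t$. If $z\sim K_r(\cdot\mid e_v)$, then $\Pr(|U|>C\sqrt n)\le B^{-A}$. On $\{|U|\le C\sqrt n\}$,*

$$K_r(z\mid e_u)=(1+o(1))\exp\big(\sqrt s\,\langle U,e_u\rangle-s/2\big)\quad\text{for every }u,$$

*and the density of $U$ is $1+o(1)$ times that of $N(\sqrt s\,e_v,I)$.*

The proof is in Appendix D.1. All one-step bounds below are at least a fixed negative power of $B$. We take $A$ large enough that the exceptional set is negligible relative to them.

From state $x$, we may therefore write $U=\sqrt s(x+w)$ on the unfrozen positions and compute with $w\sim N(0,I/s)$. For $y,y'\in\Omega$,

$$\log\frac{K_y}{K_{y'}}=\frac s2\big(|x-y'|^2-|x-y|^2\big)+s\langle w,y-y'\rangle+o(1). \tag{7}$$

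Using Cauchy–Schwarz on the exceptional set, we also obtain

$$\int\sqrt{K_xK_y}=(1+o(1))\,B^{-t|x-y|^2/8}. \tag{8}$$

If $x\in\Omega$, then $q(y)\le\min\{1,q(y)/q(x)\}\le C\sqrt{K_y/K_x}$. Hence, at every radius,

$$\mathbb E_x\,q(y)\le C\int\sqrt{K_xK_y}. \tag{9}$$

**Lemma 2 (Beginning and end).** *(a) There is $t_0>0$ such that w.h.p. no gate fires while $t\le t_0$. (b) Fix $t'>8/\delta^2$. If $X\in\Omega$ at a step with $t\ge t'$, then w.h.p. it never changes again.*

*Proof.* A gate forces $q(y')<\varepsilon$ for some $y'\in\Omega$, while a posterior mode $y$ has $q(y)\ge V^{-L}$. Thus it requires

$$\log(K_y/K_{y'})\ge\gamma n-O(1). \tag{10}$$

Apply Lemma 1 with $\bar t=1$ and $A=2$. W.h.p., all log-likelihood ratios up to time $t_0\le1$ are at most $C'\sqrt{t_0}\,n+o(1)$. A small $t_0$ proves (a).

At $T\le1$, a token $v$ is selected or frozen with conditional probability at most

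$$q^\ell(v)/\max_uq^\ell(u). \tag{11}$$

The probability of leaving $x$ is therefore at most $VL\,\mathbb E_x[1-q(x)]$. By the semigroup property and data processing, the integral in (9) is nonincreasing in $t$. Equation (8) at $t'$ then bounds the probability of a change by $O(B^{-1-c})$ at every later step, for some $c>0$. Sum over the steps. ∎

### B.2 One-step probabilities

**Lemma 3 (Token changes).** *Assume that $p$ has full support and $T\in[0,1]$, or that $p$ is padded and $T=0$. For distinct $x,y\in\Omega$,*

$$P(x\to y)\le C\,B^{-t|x-y|^2/8}. \tag{12}$$

*If the closed ball with diameter $[x,y]$ contains no other point of $\Omega$, then, with $h=|x-y|$,*

$$P(x\to y)=(1+o(1))\,\kappa(h)\sqrt{\frac{p(y)}{p(x)}},\qquad \kappa(h)=\frac{c_T}{h\sqrt s}\,e^{-sh^2/8}, \tag{13}$$

*where $c_T>0$. Both estimates also hold if some gates are switched off.*

*Proof.* Let $\chi(z)$ be the conditional probability of moving to $y$, and put $\Lambda=\log(K_y/K_x)$. Under full support,

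$$q^\ell(u)/q^\ell(v)\asymp K_r(z^\ell\mid e_u)/K_r(z^\ell\mid e_v). \tag{14}$$

Applying (11) at each changed position gives $\chi\le Ce^{\Lambda/2}$. Now (8) gives (12).

For the padded law, tokenwise argmax returns a posterior median of the length, so it stays in $\Omega$. Moving from $x_i$ to $x_{i'}$ with $i'>i$ requires posterior mass at least $1/2$ on lengths $\ge i'$. Equations (8) and (9) give (12). For $i'=i+1$, discard the event that lengths $\ge i+2$ have mass at least $1/4$. It has probability $O(e^{-s\delta^2/4})=o(\kappa(\delta))$. Off this event, $\chi\le4q(y)\le Ce^{\Lambda/2}$. Decreasing the length is symmetric.

For (13), the empty-ball condition forces $x$ and $y$ to differ at exactly one position. Otherwise $\Omega$ would contain a hybrid of them, which lies on the boundary of the ball. Write

$$P(x\to y)=\int\chi\,e^{-\Lambda/2}\sqrt{K_xK_y}.$$

By Lemma 1, the measure $\sqrt{K_xK_y}$ corresponds to $(1+o(1))e^{-sh^2/8}$ times the law $U\sim N(\sqrt s(x+y)/2,I)$. Under this law, $\Lambda$ is $N(0,sh^2)$ up to an additive $o(1)$.

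Since $\chi e^{-\Lambda/2}$ is bounded, we may restrict $U/\sqrt s$ to a small fixed ball around the midpoint, with exponentially small relative error. In that ball, all other sequences have exponentially smaller posterior probability than both $x$ and $y$. Also $|\Lambda|<\gamma n/2$ there, so the differing position is not gated. Thus

$$\chi=(1+o(1))\,\sigma_T\big(\Lambda+\log(p(y)/p(x))+o(1)\big),$$

where $\sigma_T(\lambda)=(1+e^{-\lambda/T})^{-1}$ and $\sigma_0=\mathbf 1_{(0,\infty)}$. Finally,

$$\int\sigma_T(\lambda+a)e^{-\lambda/2}\,d\lambda=e^{a/2}\int\sigma_T(\lambda)e^{-\lambda/2}\,d\lambda<\infty .$$

The density of $N(0,sh^2)$, multiplied by $h\sqrt{2\pi s}$, is at most one and tends to one pointwise. Monotonicity of $\sigma_T$ and dominated convergence give (13). ∎

Define

$$J_v(t)=\min\{t|w|^2/2:\ m_v(w)\ge\gamma/t\}.$$

The map $y\mapsto\min\{|w|:m_v(w)\ge y\}$ is convex. It is finite because moving along $e_v$ increases every $h_{vu}$. Hence $J_v$ is continuous. By the definition of $\Gamma_v$, we have $J_v>1$ before $t_v$ and $J_v<1$ after $t_v$.

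**Lemma 4 (Gates).** *Let $p$ have full support. An unfrozen position holding $v$ is frozen at $v$ in the next step with probability $B^{-J_v(t)+o(1)}$. If it holds another token, this probability is at most $B^{-\gamma-J_v(t)+o(1)}$. The upper bounds multiply for simultaneous gates at different positions.*

*Proof.* By (14), the gate event lies between two events of the form

$$\{K_r(z^\ell\mid e_u)\le c\,\varepsilon K_r(z^\ell\mid e_v)\ \text{ for all }u\ne v\},$$

with different constants $c$. From token $v$, these are sandwiched between events $\{m_v(w)\ge\gamma/t\pm O(1/s)\}$. Laplace's method gives probability $B^{-J_v(t)+o(1)}$. From $u\neq v$, a change of measure supplies the factor $c\varepsilon$. The bounding events at different positions are independent. ∎

### B.3 Equilibrium between gates

Different token changes occur on different powers of $B$. An error in a fast rate can therefore exceed a slow rate entirely. We handle this by controlling every cut separately.

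Let $\pi$ be a positive law on a finite set. For $a\in(0,1)$, put $b=a\pi_{\min}^2/2$ and

$$\Psi(S)=\mu(S)-\pi(S)-a\,\pi(S)\pi(S^c),\qquad \Phi(\mu)=\max_S\Psi(S).$$

Then $0\le\Phi\le1$ and $\operatorname{TV}(\mu,\pi)\le\Phi(\mu)+a/4$.

**Lemma 5 (Cut potential).** *Let $f=\mu/\pi$ and $\zeta\ge0$. Suppose that each nonempty proper $S$ has a nonempty set $\mathcal P_S\subset S\times S^c$ and a number $\kappa_S\ge0$ such that*

$$\mu'(S)-\mu(S)\le\kappa_S\Big[\sum_{(x,y)\in\mathcal P_S}\sqrt{\pi(x)\pi(y)}\,\big(f(y)-f(x)\big)+b\Big]+\zeta. \tag{15}$$

*If all $\kappa_S$ are small enough in terms of $a$ and $\pi$, then*

$$\Phi(\mu')\le\big(\Phi(\mu)-b\min_S\kappa_S\big)_++\zeta.$$

*Proof.* Suppose first that $\Psi(S)\ge\Phi(\mu)-b$. For $x\in S$ and $y\notin S$, compare $S$ with $S\setminus\{x\}$ and with $S\cup\{y\}$. This gives

$$f(x)-1\ge a(1-2\pi(S))+a\pi(x)-b/\pi(x),$$
$$f(y)-1\le a(1-2\pi(S))-a\pi(y)+b/\pi(y).$$

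Hence $f(x)-f(y)\ge a\pi_{\min}$, and the bracket in (15) is at most $-b$.

If instead $\Psi(S)<\Phi(\mu)-b$, then $\Psi(S)$ increases by at most $O(\kappa_S)+\zeta\le b/2+\zeta$. The two trivial sets have $\Psi=0$. ∎

To apply the lemma, let $h$ be the distance between the two sides of a cut of $\Omega$. Let $\mathcal P_S$ contain the pairs that attain it. Each such pair satisfies the empty-ball condition: a third point in the ball would be strictly closer to both endpoints, and would give a shorter crossing pair. Longer pairs contribute $o(\kappa(h))$ by (12). Thus (13) gives (15), with $\pi\propto p$, $\kappa_S=\kappa(h)$ and $\zeta=0$.

A *component at time $t$* is a connected component of the graph on $\Omega$ that joins $x,y$ when $t|x-y|^2<8$.

**Lemma 6 (Law before the next gate).** *In the setting of Lemma 3, let $\mathcal C$ be a component at $t_*$ with at least two points. Assume that $t_*|x-y|^2>8$ for $x\in\mathcal C$ and $y\in\Omega\setminus\mathcal C$. Assume also that the gate probability from $\mathcal C$ is at most $B^{-J(t)+o(1)}$, where $J$ is continuous and $J(t_*)\ge1$.*

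*There is $c>0$ such that the following holds for all small $\eta$. Start in $\mathcal C$ at a step with $|t-t_*|\le\eta$. W.h.p. no gate fires in the next $B^{1-c}$ steps. At every subsequent step with $t\le t_*+\eta$, the law of $X$, given no new gate and no exit from $\mathcal C$, is uniformly $p(\cdot\mid\mathcal C)+o(1)$.*

*Proof.* Every cut of $\mathcal C$ has $t_*h^2<8$. A point of $\Omega$ in the ball of a closest pair would belong to $\mathcal C$, so the empty-ball argument still applies.

Choose $c$ and then $\eta$ so that two bounds hold for $|t-t_*|\le2\eta$. Every cut has $\kappa_S\ge B^{-1+2c}$, and a gate or exit has probability at most $B^{-1+c/2}$. The first claim follows by a union bound.

Conditioning on one more step without a gate or exit changes the law by $O(B^{-1+c/2})=o(\kappa_S)$. The conditional laws therefore satisfy (15) with $\zeta=0$. By Lemma 5, $\Phi$ reaches zero within $B^{1-c}$ steps and stays there. Since $a$ is arbitrary, the result follows. ∎

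## Appendix C: Proofs of the propositions

### C.1 Proof of Proposition 1

Define an ideal process by drawing $Y\sim p$ and running its Heat path backward along the grid. Whenever a gate fires at $\ell$, reveal the true token $Y^\ell$ and stop observing that position.

Gate decisions are functions of the observed history. The likelihood of a position's path depends on its token only through its latest state. Hence the posterior given the whole history is (1). Each revealed token differs from the gated token with conditional probability less than $\varepsilon$. The probability of any mismatch is therefore at most $L\varepsilon$.

At $r_{\min}$, each unfrozen token can be decoded with error $o(1)$, by (8) and data processing. The final posterior thus concentrates on $Y$, and the final selection equals $Y$ w.h.p.

It remains to account for factorization. At the positions that remain unfrozen, the ideal next state has density $\mathbb E_q\prod_\ell b^\ell_{Y^\ell}$. The sampler uses $\prod_\ell\bar b^\ell$, where $\bar b^\ell=\sum_vq^\ell(v)b_v^\ell$. Put $f^\ell_v=b_v^\ell/\bar b^\ell-1$. The density ratio is

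$$1+\sum_{|S|\ge2}\mathbb E_q\prod_{\ell\in S}f^\ell_{Y^\ell},$$

and its summands are orthogonal under $\prod_\ell\bar b^\ell$. By convexity and Appendix D.2,

$$\|f_v^\ell\|^2_{L^2(\bar b^\ell)}\le\max_u\chi^2(b_v^\ell\,\|\,b_u^\ell)=O(d\log^2d/B).$$

Jensen's inequality now bounds the one-step $\chi^2$ divergence, and hence the KL divergence, by $O(d^2\log^4d/B^2)$. The sum over the steps is $o(1)$.

Consider an intermediate process that draws each next state from the product density. It then draws the newly revealed tokens from their ideal conditional law, given the history and that state. By the KL chain rule and Pinsker's inequality, it is within $o(1)$ of the ideal process in total variation.

Its initial state is within $o(1)$ of uniform, by Lemma 1 with $s=1/d$. From a common initial state, it can be coupled to the gated bridge until the first mismatch. The total error is at most $L\varepsilon+o(1)$. ∎

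### C.2 Proof of Proposition 2

**Above the critical exponent.** Choose $\eta>0$ with $(8+\eta)/\delta_v^2<t_v-\eta$ for every $v$. Switch off the gate for $v$ before $t_v-\eta$. By Lemmas 2 and 4, this changes the trajectory with probability $o(1)$.

Apply Lemma 5 to the unconditional law of $X$ on $\mathcal V^L$, with $\pi=p$, for $t_0\le t\le9/\delta^2$. Consider a cut at distance $h$.

* If $th^2\le8+\eta$, each closest pair differs at one position, in tokens $u,v$ with $\delta_u,\delta_v\le h$. The gates for both tokens are still off, so a position holding either is unfrozen. Thus (13) holds given any past, and so does (15).
* If $th^2>8+\eta$, then (12) gives (15) with $\kappa_S=0$ and $\zeta=B^{-1-\eta/16}$.

The additive errors sum to $o(1)$. For small $t_0$, every cut has $\kappa_S\ge B^{-1/2}$ throughout $[t_0,2t_0]$. Iterating Lemma 5 gives $\Phi=o(1)$ at $t=9/\delta^2$. Lemma 2(b) preserves the law from then on. Letting $a\downarrow0$ proves (a).

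**Below the critical exponent.** It suffices to take $L=1$, because positions evolve independently under a product law. Exclude the finitely many $\gamma$ for which some $t_v$ equals some $8/|e_u-e_{u'}|^2$.

Since $\gamma<\gamma_\star$, some token has $t_v<8/\delta_v^2$. Let $t_*$ be the least such $t_v$, and let $\mathcal C$ be that token's component at $t_*$. Then $|\mathcal C|\ge2$. Every $u\in\mathcal C$ has $t_*<8/\delta_u^2$, so minimality gives $t_u\ge t_*$.

For small $\eta$, w.h.p. no token of $\mathcal C$ is frozen before $t_*-\eta$. By (12) and Lemma 2(b), w.h.p. the trajectory neither enters nor leaves $\mathcal C$ after that time. Lemma 6 applies, since a gate at a token outside $\mathcal C$ is an exit.

At step $j$, let $G_j(u)$ be the $N(0,I/s)$ probability of the convex set

$$D_u=\Big\{w:\ 2\sum_{u'\ne u}e^{-sh_{uu'}(w)}<\varepsilon\Big\}.$$

It equals $B^{-J_u(t)+o(1)}$ and does not depend on $p$.

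Put $\lambda=1/(2\sqrt{t_*})$, fix a small $\alpha\in(0,1/4)$, and set $M=\alpha^{-\lambda/2}$. Sum $\sum_{u\in\mathcal C}G_j(u)$ from time $t_*-\eta$, and let $j_1$ be the first step at which the total exceeds $M$. This step comes after the initial $B^{1-c}$ steps of Lemma 6 and before $t_*+\eta$. The total at $j_1$ is at most $M+1$.

Along a subsequence, one fixed $u_0\in\mathcal C$ contributes at least $M/V$ to this total. Choose $v\in\mathcal C\setminus\{u_0\}$. Let $p$ give weight $\alpha$ to $v$ and weight one to every other token, and put $\pi=p(\cdot\mid\mathcal C)$.

From $u_0$, the gate fires whenever $w\in D_{u_0}$. From $v$, a gate at $v$ requires

$$2\sum_{u\ne v}e^{-sh_{vu}(w)}<4\alpha\varepsilon. \tag{16}$$

Let $w_0$ be the least-norm point of $\overline{D_v}$. For small $\eta$, we have $|w_0|^2\ge2J_v(t)/t\ge1/t_*$. Set

$$\theta=\tfrac12\log\!\big(\tfrac1{4\alpha}\big)\,w_0/|w_0|.$$

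Because $|e_v-e_u|\le2$, inequality (16) implies $w-\theta/s\in D_v$. Convexity gives $\langle w',w_0\rangle\ge|w_0|^2$ for all $w'\in D_v$. A Gaussian translation therefore bounds the probability of (16) by

$$e^{-|\theta||w_0|}G_j(v)\le(4\alpha)^\lambda G_j(v).$$

By Lemma 4, gates at $v$ from other tokens have probability $o(G_j(v))$.

To output $v$, the sampler must either freeze $v$ by step $j_1$ or still be unfrozen then. Lemma 6 and $\pi(u_0)\ge1/V$ give

$$\Pr(\text{output}=v\mid X\in\mathcal C\text{ is unfrozen at }t_*-\eta)\le2\pi(v)(4\alpha)^\lambda(M+1)+e^{-M/(2V^2)}+o(1).$$

Since $\pi(v)\ge\alpha/V$, this is less than $\pi(v)/2$ for small $\alpha$ and large $B$. If $\mu_B\to p$, the same conditional probability would tend to $\pi(v)$. This proves (b). ∎

### C.3 Proof of Proposition 3

**The opening time.** Suppose the codebook is equidistant, with centroid $\bar e$. Then

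$$|e_v-\bar e|^2=\frac{(V-1)\delta^2}{2V},\qquad \langle e_v-\bar e,e_v-e_u\rangle=\frac{\delta^2}2\quad(u\neq v).$$

Averaging $h_{vu}$ over $u\ne v$ gives

$$m_v(w)\le\frac{\delta^2}2+\frac V{V-1}\langle w,e_v-\bar e\rangle,$$

with equality when $w$ is parallel to $e_v-\bar e$. Substitution in (3) gives the stated $\gamma_\star$.

Put $\beta(t)=2\gamma/(t\delta^2)$. When $\beta(t)>1$, the unique minimizer defining $J_v(t)$ is $w_*=(\beta(t)-1)(e_v-\bar e)$, and

$$J_v(t)=\frac{\gamma(V-1)(\beta(t)-1)^2}{2V\beta(t)}.$$

All gates therefore open at the same $t_*$, and $\beta(t_*)$ solves (5). Since $\gamma<\gamma_\star$, we have $t_*\delta^2<8$. Thus $\Omega$ is a single component, whichever positions have been frozen. By Lemmas 2 and 4, w.h.p. all $L$ gates fire within $|t-t_*|\le\eta$.

**The prefactor.** For positive weights $c=(c_u)_{u\ne v}$, let

$$D(c)=\Big\{w:\sum_{u\ne v}c_ue^{-sh_{vu}(w)}<\varepsilon\Big\},\qquad G=\Pr(D(\mathbf 1)).$$

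By symmetry, $G$ does not depend on $v$. The vectors $e_v-e_u$, $u\ne v$, are linearly independent. Choose $\theta$ in their span with $\langle\theta,e_v-e_u\rangle=-\log c_u$. Then $D(c)=D(\mathbf 1)-\theta/s$, so

$$\frac{\Pr(D(c))}{G}=\mathbb E\big[e^{\langle\theta,w\rangle-|\theta|^2/(2s)}\,\big|\,D(\mathbf 1)\big].$$

The set $D(\mathbf 1)$ contains $\{m_v>\gamma/t+(\log V)/s\}$ and is contained in $\{m_v>\gamma/t\}$. By Laplace's method, the conditional law concentrates at $w_*$. Gaussian tails justify passing to the exponential moment. Uniformly for $c$ in compact sets of positive weights,

$$\frac{\Pr(D(c))}{G}=e^{\langle\theta,w_*\rangle}+o(1)=\prod_{u\ne v}c_u^{-(\beta(t)-1)/V}+o(1). \tag{17}$$

Now start from $x$ with $x^\ell=v$, and condition on the noise at the other positions. Let $c_u$ be the posterior odds of $u$ against $v$ given those positions. These odds are bounded above and below, are independent of $z^\ell$, and converge in probability to $p(x^{\ell\to u})/p(x)$. The gate event lies between two sets $D((1\pm o(1))c)$. By (17), its probability is

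$$(1+o(1))\,G\,\big(p(x)/g_\ell(x)\big)^{\beta(t)-1}.$$

By Lemma 4, gates at a different token and simultaneous gates have probability $o(G)$.

Lemma 6 now shows that, given no new gate so far, the next step freezes exactly $(\ell,v)$ with probability

$$G\,\big[W_{\beta(t)}(\ell,v)/p(\Omega)+o(1)\big].$$

The factor $G$ is common to all outcomes. The next gate therefore has the law in (4), up to $O(\eta)+o(1)$. Apply this argument $L$ times and let $\eta\downarrow0$. This proves (a).

**Collapse.** The minimax theorem gives $\max_{|\xi|\le1}\min_{u'\ne u}\langle\xi,e_u-e_{u'}\rangle=\rho_u>0$. Thus $\Gamma_u(t)=\rho_u\sqrt{2t}+O(t)$, and $t_u\sim\gamma^2/(2\rho_u^2)$ as $\gamma\to0$. For small $\gamma$, the gate for $v$ opens strictly first, and $\Omega$ is a single component at $t_v$.

For small $\eta$, w.h.p. no other token is frozen before $t_v+\eta$. On $[t_v+\eta/2,t_v+\eta]$, Lemmas 4 and 6 give a conditional gate probability of at least $B^{-1+c'}$, with $c'>0$, after each initial period of $B^{1-c}$ steps. Each successive gate thus takes at most $B^{1-c}+B^{1-c'/2}$ steps w.h.p. The interval contains $B^{1-o(1)}$ steps, so all positions freeze at $v$. ∎

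### C.4 Proof of Proposition 4

Put $I(\sigma)=(\gamma-\sigma/2)_+^2/(2\sigma)$. This function decreases strictly while it is positive, and $I(8i)>1$ exactly when $\gamma>4i+4\sqrt i$. A Gaussian with mean at most $n\sigma/2$ and variance at most $n\sigma$ exceeds $\gamma n-O(1)$ with probability at most $B^{-I(\sigma)+o(1)}$. The exponent is exact when the mean and variance attain these bounds.

**Upper bound.** Squared distances between sequences are at most $R^2\delta^2L$. By (7) and (10), a gate has probability at most $B^{-I(tR^2\delta^2L)+o(1)}$, from any state. Under the hypothesis of (a), w.h.p. no gate fires before some fixed $t''>8/\delta^2$. The two samplers agree until then.

Consider a step near a fixed $t'\in(8/\delta^2,t'')$. Each log-likelihood ratio between distinct points of $\Omega$ has Gaussian standard deviation at least $\delta\sqrt s$. W.h.p. all of them exceed $s^{1/4}$ in absolute value. One sequence then has posterior mass $1-o(1)$ and is selected w.h.p. By Lemma 2(b), neither sampler changes it again. This proves (a).

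**Padded sequences.** After the first step, $X\in\Omega$. The set $\Omega$ is always an interval of lengths. Suppose it has $i+1\ge2$ elements, and relabel them $x_0,\dots,x_i$. By (7) and (10), a gate has probability at most $B^{-I(it\delta^2)+o(1)}$. Define $t^{(i)}$ by $I(it^{(i)}\delta^2)=1$. These times increase as $i$ decreases, and $t^{(i)}<8/\delta^2$ exactly when $i>k$.

Near $t^{(i)}$, only two kinds of gate matter. If a removed length is within $i-1$ of the posterior mode, the exponent is at least $I((i-1)t\delta^2)$, which is strictly larger. Otherwise the gate removes just one endpoint, and the mode is the other endpoint. By (7), the relevant mean attains its maximum $is\delta^2/2$ only when $X$ is that other endpoint. From any other state, the exponent is again strictly larger.

Conversely, from $x_0$, the event $K_{x_i}<\varepsilon K_{x_0}$ forces a gate and has probability $B^{-I(it\delta^2)+o(1)}$. So the two dominant events are removing $x_i$ from state $x_0$ and removing $x_0$ from state $x_i$. They have equal probabilities, by reversing the unfrozen positions and applying the reflection that exchanges the two codewords.

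If $i>k$, Lemma 6 makes $X$ asymptotically uniform before the gate. The gate fires at $t^{(i)}+o(1)$ and removes each endpoint with probability $1/2+o(1)$, whatever happened earlier. After the stages $i=L,\dots,k+1$, the least remaining length therefore has limit law $\operatorname{Binomial}(L-k,1/2)$.

If $k=0$, the proof is complete. Otherwise $t^{(k)}>8/\delta^2$, so we may switch off further gates until some $t'\in(8/\delta^2,t^{(k)})$. Every cut of the remaining interval has distance $\delta$. The sum of $\kappa(\delta)$ over the remaining steps diverges, because this last stage begins strictly before $8/\delta^2$. Lemma 5 makes the length asymptotically uniform on that interval, conditionally on the earlier gates. Lemma 2(b) preserves it to the end, which gives (6). ∎

## Appendix D: Technical estimates for the heat kernel

Throughout, $\tau=2r/(d-1)$.

### D.1 Proof of Lemma 1

For a unit vector $f$, Itô's formula writes $\sqrt d\langle Z_r,f\rangle$ as $\sqrt s\langle e_v,f\rangle$ plus a stochastic integral. Its quadratic variation is at most

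$$\int_0^r e^{-2(r-r')}\frac{2d}{d-1}\,dr'\le\frac d{d-1}.$$

The exponential martingale bound, applied to an orthonormal basis of $E$, gives the tail estimate.

For the density, we use the representation from [1]:

$$K_r(z\mid e)=\mathbb E\,Q(\sqrt s\,e^{W},u),\qquad Q(\zeta,u)=\Big(1-\frac{\zeta^2}d\Big)\Big(1-\frac{2\zeta u-\zeta^2}d\Big)^{-d/2}.$$

Here $u=\sqrt d\langle z,e\rangle$ and $W=\tau/2+\mathrm i\sqrt\tau N$, with $N$ standard normal. To check it, note that $Q$ is the Poisson kernel, whose degree-$j$ harmonic multiplier is $(\zeta/\sqrt d)^j$. The expected multiplier is $e^{-jr-j(j-1)\tau/2}=e^{-j(j+d-2)\tau/2}$, which is the Heat multiplier. The series converges absolutely because $e^{-r+\tau/2}<1$.

For $|\zeta|,|u|=O(\sqrt n)$,

$$\log Q(\zeta,u)=\zeta u-\zeta^2/2+O(n^2/d).$$

We have $|e^W|=1+o(1)$ and $|e^W-1|\le2|W|$. Therefore

$$\left|\frac{K_r(z\mid e)}{e^{\sqrt s\,u-s/2}}-1\right|\le\mathbb E\,e^{C(n|W|+n^2/d)}-1=o(1),$$

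because $n^2\tau=O(n^2\log d/d)\to0$.

Under the uniform law, $U$ has density proportional to $(1-|U|^2/d)^{(d-\dim E-2)/2}$. On $|U|\le C\sqrt n$, this is $1+o(1)$ times the standard Gaussian density. Multiplying by $K_r(z\mid e_v)$ completes the proof. ∎

### D.2 Divergence between bridges

We use two estimates for positive solutions of $\partial_t f=\Delta f$ on a compact $m$-manifold with nonnegative Ricci curvature. The Li–Yau inequality [12] states that

$$f(x,t_1)\le f(y,t_2)\,(t_2/t_1)^{m/2}\exp\frac{\operatorname{dist}(x,y)^2}{4(t_2-t_1)}\qquad(0<t_1<t_2).$$

Hamilton's estimate [13] states that $t|\nabla\log f|^2\le\log(M/f)$ whenever $f\le M$.

Apply Hamilton's estimate to the heat flow started from $K_{r/2}$, and bound $\max K_{r/2}/K_r$ by Li–Yau. This gives

$$\frac\tau4|\nabla\log K_r|^2\le\frac{d-1}2\log2+\frac{\pi^2}\tau .$$

Thus $|\nabla\log K_r|=O(d)$ uniformly for $r\ge r_{\min}$.

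The bridge (2) is the transition law of spherical Brownian motion with variance rate $2/(d-1)$ and drift $\frac2{d-1}\nabla\log K_r(\cdot\mid e_v)$. For two tokens, the squared drift difference divided by the variance rate is $O(d)$. Each grid step has length $O(\log^2d/B)$. Girsanov's theorem and data processing give

$$\chi^2(b_v\,\|\,b_u)\le\exp\big(O(d\log^2d/B)\big)-1=O(d\log^2d/B),$$

uniformly in the starting point. ∎
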